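# Sharp Accuracy Thresholds for Method G: Distributed Generalized Fiducial Inference with a Growing Number of Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Method G of Lai, Hannig and Lee approximates the generalized fiducial distribution of a $p$-dimensional parameter by splitting $n$ observations among $K$ workers and reweighting $T$ draws from each. Its main theorem gives an error $o_p(n^{-1/2})$ when $K$ is fixed and $T/n\to\infty$. For regular models we let $K$ grow as any power of $n$ below one and obtain conditions that are both necessary and sufficient. The bias from using local Jacobians is $O_p(Kn^{-3/2})$ in total variation, and we find its leading constant. The direct algorithm has error $o_p(n^{-1/2})$ if and only if $T\gg(K\log K)^{p/2}(n/K+\sqrt n)$. For the pairwise merging algorithm the threshold is $(K\log K)^{p/2}n/K$, under an extra restriction on $K$ when $p=1$. A new anchored weight lowers the threshold to $K^{p/2}n/K$ without an extra round of communication, and no reweighting of the same draws can do better.

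Keywords: divide and conquer, importance sampling, lower bounds, total variation, U-statistics

## 1 Introduction

When data are stored on many computers, it is natural to sample on each computer and combine the draws afterwards. An analyst who does so must decide how many workers can be used and how many draws each must produce. Limit theorems with a fixed number of workers answer neither question. Generalized fiducial inference (GFI) has a further difficulty. The fiducial density contains a Jacobian that couples all the observations, so it is not in general a product of local factors.

Lai, Hannig and Lee (2018), hereafter LHL, use importance sampling with local fiducial distributions as proposals and drop the Jacobians from the weights. Their Proposition 3 bounds the resulting bias by $o_p(n^{-1/2})$. Their main result, Proposition 4, bounds the total error by $o_p(n^{-1/2})$ for fixed $K$ and $T\gg n$. They recommend a pairwise merging algorithm, Method G, which these propositions do not cover.

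In the Bayesian literature, the closest work is Box (2022). It develops multiple importance estimators from local posteriors and studies them as $T\to\infty$ with the data fixed. Kuntz, Crucinio and Johansen (2024) prove limit theorems for a different divide-and-conquer particle algorithm on a fixed tree. A growing number of workers is allowed by Li, Srivastava and Dunson (2017), who obtain first-order agreement with the full posterior. It is also allowed by Jordan, Lee and Yang (2019), whose surrogate log-likelihood has an error of order $(K/n)^{1/2}$ on the posterior scale. Fusion methods (Chan, Pollock, Johansen and Roberts, 2023) target a product of local densities exactly. None of these works treats a fiducial Jacobian. General sample size bounds for importance sampling are given by Agapiou et al. (2017) and Chatterjee and Diaconis (2018).

In this paper we determine when the conclusion of LHL holds with growing $K$, uniformly over assertions, and also at accuracies finer than $n^{-1/2}$. For fixed $K$, the bias bound for the combined estimator improves from $o_p(n^{-1/2})$ to $O_p(n^{-3/2})$. We find the exact order of the number of draws required by each algorithm of LHL, including the logarithmic factors. We also construct an estimator that attains a lower bound valid for every reweighting scheme. Letting $K$ grow requires stronger moment conditions than LHL use. Their global derivative bound on the Jacobian ratio is not needed.

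Section 2 reviews GFI, and Section 3 contains the results and algorithms. Section 4 works out two examples and Section 5 discusses limitations. Assumptions and proofs are in the appendix.

## 2 Background of Generalized Fiducial Inference

Let $Y_i=G(\theta,U_i)$, $i\le n$, be i.i.d. with density $f(\cdot;\theta)$, where $\theta\in\Theta\subset\mathbb R^p$ and $p$ is fixed. Write $\theta_0$ for the true value, $\ell(\theta,y)=\log f(y;\theta)$, and $I$ for the Fisher information at $\theta_0$. The generalized fiducial distribution $R$ has density
$$
r(\theta)\propto f(\mathbf y;\theta)J(\mathbf y,\theta)
$$
(Hannig et al., 2016). If $\mathbf A$ is the $n\times p$ matrix with rows $\partial_\theta G(\theta,u)|_{u=G^{-1}(y_i,\theta)}$, the two canonical Jacobians are $D_\infty(\mathbf A)=\sum_{\mathbf i}|\det\mathbf A_{\mathbf i}|$ and $D_2(\mathbf A)=(\det\mathbf A^\top\mathbf A)^{1/2}$. The sum runs over all $p\times p$ submatrices.

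By the Cauchy–Binet formula, both are powers of U-statistics. For any index set $S$,
$$
J(\mathbf y_S,\theta)\propto\mathbb U_S(\theta)^\alpha,\qquad
\mathbb U_S(\theta)=\binom{|S|}{p}^{-1}\sum_{\mathbf i\subseteq S,\ |\mathbf i|=p}h(\mathbf y_{\mathbf i},\theta). \tag{1}
$$
Here $h=|\det\mathbf A_{\mathbf i}|^{1/\alpha}$, with $\alpha=1$ for $D_\infty$ and $\alpha=1/2$ for $D_2$. A Bayesian posterior is the case in which $\alpha=1$ and $h$ is the prior density. The bias will be governed by
$$
\zeta(\theta)=p^2\,\frac{\operatorname{Var}\{E[h(Y_1,\dots,Y_p,\theta)\mid Y_1]\}}{\{Eh(Y_1,\dots,Y_p,\theta)\}^2},
$$
where the moments are taken under $\theta_0$.

## 3 Massive Data Problems

Split the data into $K$ blocks $\mathbf y_1,\dots,\mathbf y_K$ of size $m=n/K$. Worker $k$ produces draws $\theta_{k,1},\dots,\theta_{k,T}$ from the distribution $R_k$ with density $r_k\propto f(\mathbf y_k;\theta)J(\mathbf y_k,\theta)$. Both $K$ and $T$ may depend on $n$.

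Throughout, Assumptions (A1)–(D1) of the appendix hold, $n\to\infty$, and for some fixed $\gamma\in(0,1)$,
$$
2\le K\le n^{1-\gamma}.
$$
We write $a_n\gg b_n$ for $a_n/b_n\to\infty$, $\mu(g)=\int g\,d\mu$, and $\|\mu\|=\sup_A|\mu(A)|$. The symbols $P^*$, $E^*$ and $\operatorname{Var}^*$ are conditional on the data. Put
$$
\kappa=(K\log K)^{p/2},\qquad \beta_n=Kn^{-3/2}.
$$

An estimator $\hat R$ of $R$ is called **$\epsilon_n$-accurate** if, for every $c>0$,
$$
\sup_A P^*\{|\hat R(A)-R(A)|>c\,\epsilon_n\}\xrightarrow{P}0 .
$$
The supremum is over all Borel sets, so it includes data-dependent assertions such as those defining confidence limits. With $\epsilon_n=n^{-1/2}$, this is the conclusion of Proposition 4 of LHL, made uniform in $A$.

### 3.1 Importance Sampling

LHL use the weights $\tilde w_k(\theta)=\prod_{l\ne k}f(\mathbf y_l;\theta)$ and the estimators
$$
\tilde R_k(A)=\frac{\sum_t 1\{\theta_{k,t}\in A\}\tilde w_k(\theta_{k,t})}{\sum_t\tilde w_k(\theta_{k,t})},\qquad
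\tilde R=\frac1K\sum_k\tilde R_k .
$$
The average $\tilde R$ is the output of their direct algorithm. As $T\to\infty$, the limits are the distribution $R_k^*$ with density proportional to $f(\mathbf y;\theta)J(\mathbf y_k,\theta)$, and $R^*=K^{-1}\sum_kR_k^*$.

Let $W_k=dR_k^*/dR_k$ be the normalized weight. Define
$$
Z_k=(mI)^{-1/2}\sum_{i\text{ in block }k}\nabla\ell(\theta_0,Y_i),\qquad \xi_k=e^{|Z_k|^2/2}.
$$

**Proposition 1.** *There is a random variable $\Gamma=O_p(1)$ such that $\sup_\theta W_k(\theta)\le\Gamma K^{p/2}\xi_k$ for all $k$. If $K\to\infty$, then uniformly in $k$,*
$$
R_k(W_k^2)=(K/2)^{p/2}\xi_k\{1+o_p(1)\},
$$
*and $K^{-1}\sum_kR_k(W_k^2)$ is of exact order $\kappa$ in probability.*

A typical worker therefore has relative efficiency of order $K^{-p/2}$, much better than the exponential decay suggested heuristically by LHL. The power $p/2$ is familiar from importance sampling of concentrated targets (Schillings, Sprungk and Wacker, 2020). The logarithm in $\kappa$ comes from atypical blocks, because the limiting law of $\xi_k$ has infinite mean.

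The next result applies to every choice of weights.

**Proposition 2.** *Let $\hat R$ be a random signed measure supported on the draws of a given set of $K'\le K$ workers. Its masses may depend on all the data, all the draws and further randomization. If $\hat R$ is $\epsilon_n$-accurate and $\epsilon_n\to0$, then $K'T\gg K^{p/2}\epsilon_n^{-2}$.*

### 3.2 Improving Importance Weights

To attain this lower bound, atypical blocks must receive less weight. Let the *anchor* $\theta^\dagger$ be any statistic with $\theta^\dagger-\theta_0=O_p(m^{-1/2})$, for example the maximum likelihood estimate from the first block. Define
$$
\check w_k(\theta)=\frac{f(\mathbf y_k;\theta^\dagger)J(\mathbf y_k,\theta^\dagger)}{f(\mathbf y_k;\theta)J(\mathbf y_k,\theta)}\prod_{l=1}^Kf(\mathbf y_l;\theta)J(\mathbf y_l,\theta)^{1/K},
$$
$$
\check R(A)=\frac{\sum_{k,t}1\{\theta_{k,t}\in A\}\check w_k(\theta_{k,t})}{\sum_{k,t}\check w_k(\theta_{k,t})}. \tag{2}
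$$
Its target $R^\circ$ has density $r^\circ\propto f(\mathbf y;\theta)\prod_lJ(\mathbf y_l,\theta)^{1/K}$.

This is a form of multiple importance sampling (Veach and Guibas, 1995). Up to a factor common to all workers, $\check w_k=r_k(\theta^\dagger)\,r^\circ/r_k$. Thus worker $k$ is weighted by $r_k(\theta^\dagger)$, although no normalizing constant is computed.

We first bound the bias of the three limits.

**Proposition 3.** *For each fixed $k$, $\|R_k^*-R\|=O_p(\sqrt K/n)$. For $Q=R^*$ and $Q=R^\circ$,*
$$
\|Q-R\|=O_p(Kn^{-3/2}).
$$
*If $K\to\infty$ and $\zeta$ is differentiable at $\theta_0$, then*
$$
\frac{n^{3/2}}K\|Q-R\|\xrightarrow{P}\frac{\alpha\,|I^{-1/2}\nabla\zeta(\theta_0)|}{2\sqrt{2\pi}} . \tag{3}
$$

Since $r^\circ$ is a product of local factors, Proposition 3 also gives the bias of any exact fusion method applied to these factors.

The following is the main result. It refers to the bias rates $b_n$ and Monte Carlo rates $s_n$ in this table.

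| Estimator | $b_n$ | $s_n$ |
|---|---|---|
| $\tilde R_k$, for fixed $k$ | $\sqrt K/n$ | $(K^{p/2}/T)^{1/2}$ |
| $\tilde R$ | $Kn^{-3/2}$ | $\{\kappa/(KT)\}^{1/2}+\kappa/T$ |
| $\check R$ | $Kn^{-3/2}$ | $\{K^{p/2}/(KT)\}^{1/2}$ |

**Proposition 4.** *Let $0<\epsilon_n\le n^{-1/2}$. The following hold for each estimator in the table. For $\tilde R$, parts (b) and (c) assume that each worker's draws are independent.*

*(a) If $b_n+s_n=o(\epsilon_n)$, the estimator is $\epsilon_n$-accurate.*

*(b) If $b_n=o(\epsilon_n)$, the estimator is $\epsilon_n$-accurate if and only if $s_n=o(\epsilon_n)$.*

*(c) If $K\to\infty$ and $\zeta$ is differentiable at $\theta_0$ with nonzero gradient, then each of $\tilde R$ and $\check R$ is $\epsilon_n$-accurate if and only if $b_n+s_n=o(\epsilon_n)$.*

The condition $b_n=o(n^{-1/2})$ always holds, so (b) settles the case $\epsilon_n=n^{-1/2}$. By Proposition 2, the Monte Carlo rate of $\check R$ cannot be improved by any reweighting, even one that uses the exact Jacobian.

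### 3.3 Practical Algorithms

The anchored estimator has the same communication pattern as the direct algorithm of LHL.

**Algorithm 1 (anchored implementation).**

1. Each worker sends its $T$ draws to the main node. The first worker also sends $\theta^\dagger$.
2. The main node broadcasts these points.
3. Worker $l$ returns $f(\mathbf y_l;\theta)J(\mathbf y_l,\theta)^{1/K}$ at every draw. At its own draws it also returns the ratio in front of the product in $\check w_l$.
4. The main node computes (2).

Its extra cost is the evaluation of the local Jacobians at the broadcast points.

Next we state the merging algorithm of LHL. We resample each population to its current size, which agrees with their final step of averaging $K$ groups of $T$ draws.

**Algorithm 2 (Method G).** Let $K$ be a power of two.

1. Place the blocks and their draws at the leaves of a fixed balanced binary tree.
2. At each internal node, working upwards, weight each child's sample by the likelihood of the other child's data.
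3. Resample the two weighted samples independently and multinomially, each to its own size, and pool them.
4. Return the empirical distribution $\tilde R^{\mathrm G}$ of the $KT$ points at the root.

**Proposition 5.** *If $p=1$, assume additionally that $K\le n^{2/3-\gamma}$. Then parts (a)–(c) of Proposition 4 hold for $\tilde R^{\mathrm G}$ with*
$$
b_n=Kn^{-3/2},\qquad s_n=\{\kappa/(KT)\}^{1/2}.
$$
*Parts (b) and (c) assume that each worker's initial draws are independent.*

With independent draws, and under this restriction for Method G, $n^{-1/2}$-accuracy is equivalent to the following conditions.

| Method | Necessary and sufficient condition |
|---|---|
| One worker's draws | $T\gg K^{p/2}\,n$ |
| Direct algorithm | $T\gg(K\log K)^{p/2}(n/K+\sqrt n)$ |
| Method G | $T\gg(K\log K)^{p/2}\,n/K$ |
| Anchored algorithm (optimal) | $T\gg K^{p/2}\,n/K$ |

For fixed $K$, all four reduce to the condition $T\gg n$ of LHL. Merging removes the self-normalization bias $\kappa/T$, and it lowers the order of the threshold exactly when $K\gg\sqrt n$. A similar contrast between independent and interacting particle populations appears in Vergé et al. (2015).

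## 4 Examples

### 4.1 A Curved Normal Model

Let $Y=\theta+\theta^2U$ with $U$ standard normal, $\Theta=[1/2,2]$ and $\theta_0=1$, and use $D_2$. Then $h(y,\theta)=(2y-\theta)^2/\theta^2$ and $I=9$. The model assumptions hold by the remark following them in the appendix.

Since $2Y-\theta\sim N(2-\theta,4)$,
$$
\zeta(\theta)=\frac{16(2-\theta)^2+32}{\{(2-\theta)^2+4\}^2},\qquad \zeta'(1)=\frac{32}{125}.
$$
The limit in (3) is $8/(375\sqrt{2\pi})$, so the bias rate $Kn^{-3/2}$ is attained.

For $K\asymp n^{3/5}$, the four thresholds are $n^{13/10}$, $n^{4/5}\sqrt{\log n}$, $n^{7/10}\sqrt{\log n}$ and $n^{7/10}$. The combined estimators therefore need far fewer than $n$ draws per worker.

### 4.2 Mixture of Normals

Consider the mixture $\varpi N(\mu_1,1)+(1-\varpi)N(\mu_2,1)$ simulated by LHL. Restrict it to a compact convex parameter set on which $\mu_1<\mu_2$ and $0<\varpi<1$, with $\theta_0$ in the interior. Let $G$ be the quantile function and $F$ the distribution function.

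The rows of $\mathbf A$ are $-\nabla_\theta F(y;\theta)/f(y;\theta)$. These rows, their first derivatives and the first three derivatives of $\ell$ are bounded by $Ce^{C|y|}$. The three entries of a row are linearly independent functions of $y$, and so are the three scores. Hence the model assumptions hold with $p=3$.

Method G is then $n^{-1/2}$-accurate exactly when $T\gg n\sqrt K(\log K)^{3/2}$. In this model, $T\gg n$ is no longer sufficient once $K\to\infty$.

## 5 Conclusion and Discussion

Local Jacobians introduce a bias of order only $Kn^{-3/2}$. At root-$n$ accuracy, the binding constraint is the number of draws, and we have determined its order for both algorithms of LHL and for the best possible reweighting.

The results assume fixed dimension, equal blocks, envelopes with all moments, and uniformly mixing samplers. Proposition 5 leaves open the case $p=1$ with $K\ge n^{2/3-o(1)}$. Proposition 2 concerns estimators supported on the original draws, so it does not restrict methods that move them or add new ones, such as the Laplace enrichment of Box (2022).

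## Appendix A. Technical Details

### Assumptions

For an index set $S$, put $L_S(\theta)=\sum_{i\in S}\{\ell(\theta,Y_i)-\ell(\theta_0,Y_i)\}$. Let $B_0\subset\Theta$ be a closed ball of positive radius centered at $\theta_0$.

**(A1)** The densities are positive on a common support, and $\ell$ is three times continuously differentiable on $B_0$. Its derivatives of orders one to three are bounded on $B_0$ by a function of $Y$ with all moments finite. At $\theta_0$, $E\nabla\ell=0$ and $\operatorname{Var}(\nabla\ell)=-E\nabla^2\ell=I$ is positive definite.

**(B1)** For each $\delta>0$ there is $c>0$ such that, with probability $1-O(|S|^{-b})$ for every $b$,
$$
\sup_{|\theta-\theta_0|>\delta}L_S(\theta)\le-c|S|,\qquad
\int_{|\theta-\theta_0|>\delta}e^{L_S(\theta)}\mathbb U_S(\theta)^\alpha\,d\theta\le e^{-c|S|}.
$$

**(C1)** The kernel in (1) satisfies $Eh(\cdot,\theta_0)>0$. For some $H(Y_1,\dots,Y_p)$ with all moments finite, $h(\cdot,\theta_0)\le H$ and $|h(\cdot,\theta)-h(\cdot,\theta')|\le H|\theta-\theta'|$ on $B_0$.

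**(D1)** Given the data, the workers' chains are independent and stationary with marginals $R_k$. There is a constant $\tau$ such that, with probability tending to one,
$$
\operatorname{Var}^*\Big\{\frac1T\sum_tg(\theta_{k,t})\Big\}\le\frac{\tau R_k(g^2)}T\quad\text{for all }k\text{ and }g\in L^2(R_k).
$$

Condition (D1) covers independent draws and reversible chains with spectral gaps bounded away from zero.

*Remark.* Suppose that $\Theta$ is compact, the model is identifiable, and $\ell$ and $h$ are Lipschitz on all of $\Theta$ with constants having all moments. Then (B1) follows from (C1). Indeed, $EL_S/|S|$ is continuous and negative away from $\theta_0$. Moment inequalities on a fixed, sufficiently fine net give the first bound. They also bound $\sup_\theta\mathbb U_S$ by a constant, which gives the second.

### Proofs

An affine change of parameter lets us take $\theta_0=0$ and $I=I_p$. We identify block $k$ with its index set and write $o=\{1,\dots,n\}$. Put
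$$
Z_S=|S|^{-1/2}\nabla L_S(0),\quad Z=Z_o,\quad
j_S=\{\mathbb U_S/\mathbb U_S(0)\}^\alpha,\quad j^\circ=\prod_kj_k^{1/K}.
$$
Let $\mathcal N$ be a standard normal vector, $q=P(|\mathcal N|\le1)$, and
$$
A_0=\{\theta:|\sqrt n\,\theta-Z|\le1\}.
$$
The positive constants $c,C$ may change from line to line. Note that $m\ge n^\gamma\ge K^\gamma$.

We use two published results.

* **U-statistics** (Serfling, 1980, Chapter 5). A centered U-statistic of fixed degree, with kernel $g$ and sample size $s$, has $L^b$ norm at most $C_b\|g\|_bs^{-1/2}$ for $b\ge2$. Its difference from its Hájek projection has $L^2$ norm at most $C\|g\|_2/s$ and is orthogonal to functions of single observations.
* **Gaussian approximation** (Zaitsev, 1987, Theorem 1.1). Let $X$ be a sum of independent centered vectors in $\mathbb R^p$, each of norm at most $\varrho$. Let $X'$ be centered Gaussian with the same covariance. For every Borel set $A$ with $\lambda$-neighborhood $A^\lambda$, $P(X\in A)\le P(X'\in A^\lambda)+C_pe^{-c_p\lambda/\varrho}$. The same holds with $X$ and $X'$ exchanged.

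Call $X=\sum_{i\le n}a_i\nabla\ell(0,Y_i)$ a *standardized score* if the $a_i$ are deterministic, $\sum a_i^2=1$ and $\max|a_i|\le m^{-1/2}$.

**Lemma 1.** *Fix $b>0$, and let $\xi=e^{|X|^2/2}$ for a standardized score $X$.*

*(a) Uniformly in $X$ and $2\le z\le m^b$,*
$$
P(\xi>z)\asymp z^{-1}(\log z)^{p/2-1},\qquad E\min(\xi,z)\asymp(\log z)^{p/2}.
$$

*(b) For any $N$ such variables $\xi^{(i)}$, where $2\le N\le m^b$, and deterministic $\omega_i\ge0$,*
$$
\max_i\xi^{(i)}=O_p(N^2),\qquad \sum_i\omega_i\xi^{(i)}=O_p\Big((\log N)^{p/2}\sum_i\omega_i\Big).
$$

*(c) Suppose that $K\to\infty$, $\log z\asymp\log K$ and $z=o(K(\log K)^{p/2})$. Then, with probability tending to one,*
$$
K^{-1}\sum_k\xi_k1\{\xi_k\le z\}\ge c(\log K)^{p/2}.
$$

*Proof.* Truncate the individual scores at $m^{1/8}$ and recenter them. By (A1), the probability that any score is truncated, the shift in the mean and the change in covariance are all smaller than every power of $1/m$.

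Apply Zaitsev's inequality with $\varrho=2m^{-3/8}$ and $\lambda=m^{-1/4}$. For $0\le u\le\sqrt{2b\log m}$, the probability $P(|\mathcal N|>u)$ is at least $cm^{-b-1}$. Shifting $u$ by $O(m^{-1/4})$ changes it by a factor $1+o(1)$. Hence
$$
P(\xi>z)=\{1+o(1)\}P(|\mathcal N|^2>2\log z)
$$
uniformly for $1\le z\le m^b$. The chi-squared tail and integration in $z$ give (a).

For fixed large $M$, part (a) gives $P(\max_i\xi^{(i)}>MN^2)\le CM^{-1/2}$. Truncating at $MN^2$ and applying Markov's inequality proves (b).

In (c), the terms are i.i.d. with mean $E\min(\xi,z)-zP(\xi>z)\asymp(\log K)^{p/2}$. The variance of their average is at most $z/K$ times this mean, so Chebyshev's inequality applies. ∎

Let $\mathcal S$ consist of $o$, the blocks and their complements. If $K$ is a power of two, include also the nodes $v$ of the tree, viewed as index sets, and the differences $w\setminus v$ for nodes $v\subsetneq w$. Then $|\mathcal S|=O(K\log K)$. Define
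$$
c_S(j)=\int e^{L_S}j\,d\theta,\qquad \bar c_S=(2\pi/|S|)^{p/2}e^{|Z_S|^2/2}.
$$

**Lemma 2.** *There are a fixed ball $B\subseteq B_0$ centered at $0$ and an event $\Omega$, with $P(\Omega)\to1$, on which the following hold uniformly. Here $S\in\mathcal S$, $x=\sqrt{|S|}\,\theta$, and $j=j_k$ for a block $k\subseteq S$. When $S=o$, the choices $j=j_o$ and $j=j^\circ$ are also allowed.*

*(a) $|Z_S|\le\log m$, and $L_S=Z_S^\top x-|x|^2/2+o(m^{-1/4})$ for $|x|\le8\log m$.*

*(b) On $B$, $L_S\le Z_S^\top x-|x|^2/4$ and $|j-1|\le C|\theta|\le1/2$. Also $\int_{B^c}e^{L_S}j\le Ce^{-c|S|}$.*

*(c) $\sup L_S\le|Z_S|^2/2+1$ and $c_S(j)=\bar c_S\{1+O(m^{-1/4})\}$. Under the density $e^{L_S}j/c_S(j)$, the law of $x$ is within $O(m^{-1/4})$ of $N(Z_S,I_p)$ in total variation.*

*(d) $c_S(j_k)/c_S(j_l)=1+O(m^{-3/4})$ for blocks $k,l\subseteq S$.*

*Proof.* The bound on $Z_S$ follows from Lemma 1(b). Put $V_S(\theta)=\mathbb U_S(\theta)/E\mathbb U_S(\theta)-1$. By moment inequalities and a union bound, the following hold for every block and for $o$, with probability tending to one:

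* the matrix $|S|^{-1}\nabla^2L_S(0)+I_p$ has norm at most $m^{-1/3}$;
* the third derivatives of $L_S$ are bounded by $C|S|$ on $B_0$;
* $|V_S(0)|\le1/4$, and $\mathbb U_S$ is $C$-Lipschitz on $B_0$.

The first two bounds add over blocks. Thus for every $S\in\mathcal S$,
$$
\big|L_S-Z_S^\top x+|x|^2/2\big|\le(m^{-1/3}+C|\theta|)|x|^2\quad\text{on }B_0 .
$$
For a small enough $B$, this proves (a) and the local statements in (b). We can also ensure that $|V_S|\le1/2$ on $B$ for the blocks and for $o$.

Now impose (B1), with the radius of $B$, on every block and on $o$. Call the resulting event $\Omega_0$. The factorization $e^{L_S}j_k=e^{L_{S\setminus k}}e^{L_k}j_k$ and the inequality $j^\circ\le K^{-1}\sum_kj_k$ complete (b).

If $\theta\in B$ and $|x|>8\log m$, then $L_S\le-|x|^2/8$. Outside $B$ we have $L_S\le0$ and the integral bound in (b). The region $|x|>8\log m$ therefore contributes less than every power of $1/m$ to $c_S(j)/\bar c_S$. Together with (a), this proves (c).

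For (d), define on $B$
$$
\Delta_k(\theta)=\log\frac{j_k(\theta)}{j_o(\theta)}
=\alpha\big[\log(1+V_k)-\log(1+V_o)\big]_0^\theta ,
$$
where $[g]_0^\theta=g(\theta)-g(0)$. The kernel of the U-statistic $[V_S]_0^\theta$ has $L^b$ norm at most $C_b|\theta|$. Hence, for every $b\ge2$,
$$
\|1_{\Omega_0}\Delta_k(\theta)\|_b\le C_b|\theta|m^{-1/2}. \tag{4}
$$
On $|x|\le8\log m$ we have $e^{L_S}/\bar c_S\le C|S|^{p/2}$ and $|j_k-j_l|\le C(|\Delta_k|+|\Delta_l|)$. By Minkowski's inequality, this region's contribution to $1_{\Omega_0}|c_S(j_k)-c_S(j_l)|/\bar c_S$ has $L^b$ norm $O((\log m)^{p+1}/m)$. There are only polynomially many triples $(S,k,l)$. Markov's inequality with large $b$ gives (d) on an event $\Omega\subseteq\Omega_0$ of probability tending to one. ∎

From now on we work on $\Omega$ and on the event in (D1).

**Proof of Proposition 1.** By Lemma 2(c), uniformly in $k$,
$$
W_k=e^{L_{o\setminus k}}\frac{c_k(j_k)}{c_o(j_k)}
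=\{1+o(1)\}K^{p/2}\xi_k\exp(L_{o\setminus k}-|Z|^2/2).
$$
We have $Z_{o\setminus k}=(\sqrt KZ-Z_k)/\sqrt{K-1}$, and Lemma 1(b) gives $\max_k|Z_k|^2=O_p(\log K)$. Thus $\max_k|Z_{o\setminus k}|=O_p(1)$. The bound on $\sup L_{o\setminus k}$ now gives the first claim.

If $K\to\infty$, then $\max_k|Z_{o\setminus k}-Z|=o_p(1)$. The functions $W_k/(K^{p/2}\xi_k)$ are bounded by $\Gamma$. By Lemma 2(a), they differ from $e^{-|x-Z|^2/2}$ by $o_p(1)$, uniformly in $k$ and on compact sets of $x=\sqrt n\,\theta$.

Put $\varphi_k=1_{A_0}-R_k^*(A_0)$. Since $R_k(W_k^2g)=R_k^*(W_kg)$, Lemma 2(c) gives, uniformly in $k$ and for $i=0,1,2$,
$$
R_k(W_k^2\varphi_k^i)=K^{p/2}\xi_k\{\chi_i+o_p(1)\},\qquad
\chi_i=E\big[e^{-|\mathcal N|^2/2}(1\{|\mathcal N|\le1\}-q)^i\big]. \tag{5}
$$
As $\chi_0=2^{-p/2}$, the second claim follows. Lemma 1(b), and Lemma 1(c) with $z=\sqrt K$, give the third. ∎

For later use, note that $\chi_2>0$. Also $\chi_1>0$, because it is the covariance of a strictly decreasing function of $|\mathcal N|$ with a nonconstant nonincreasing one.

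**Proof of Proposition 2.** We adapt the random sign argument of Bakhvalov (1959). By Lemma 2, $r_k\le Cm^{p/2}$ on $B$. Thus $R_k(A_0)\le C_0K^{-p/2}$ for a constant $C_0$, whereas $R(A_0)\to q$.

Let $N_0=4C_0K'TK^{-p/2}$. Consider the event that $\hat R(A_0)\ge q/2$ and at most $N_0$ of the draws lie in $A_0$. By accuracy and Markov's inequality, its $P^*$-probability is at least $1/2$, with probability tending to one.

Using the data only, partition $A_0$ into finitely many cells $C_i$ with $R(C_i)\le q/(4N_0)$. Put $d_i=\hat R(C_i)-R(C_i)$. On the event above, at most $N_0$ cells contain draws, and the sum of $d_i$ over those cells is at least $q/4$. Hence $\sum_id_i^2\ge q^2/(16N_0)$.

Let $\sigma_i$ be independent uniform signs. The fourth moment of $\sum\sigma_id_i$ is at most $3(\sum d_i^2)^2$, so the Paley–Zygmund inequality gives
$$
P_\sigma\Big\{\Big|\sum\sigma_id_i\Big|\ge\tfrac12\Big(\sum d_i^2\Big)^{1/2}\Big\}\ge\frac3{16}.
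$$
By Fubini's theorem, some sign vector depending only on the data satisfies
$$
P^*\Big\{\Big|\sum\sigma_id_i\Big|\ge\frac q{8\sqrt{N_0}}\Big\}\ge\frac3{32}.
$$
For this vector, the union of the positive cells or the union of the negative cells has error at least $q/(16\sqrt{N_0})$ with $P^*$-probability at least $3/64$. Accuracy therefore forces $N_0\epsilon_n^2\to\infty$. ∎

**Proof of Proposition 3.** The measures $R$, $R_k^*$ and $R^\circ$ give mass $O(e^{-cn})$ to $B^c$, uniformly in $k$. We may therefore condition them all on $B$. There, Lemma 2 gives
$$
r(\theta)\le Ce^{2|Z|^2}n^{p/2}e^{-n|\theta|^2/8}. \tag{6}
$$
By Fubini's theorem and Markov's inequality, any random function $g\ge0$ satisfies
$$
E\{1_\Omega g(\theta)\}\le a_n|\theta|^i\ \text{ on }B\quad\Longrightarrow\quad R(g)=O_p(a_nn^{-i/2}). \tag{7}
$$

Let $\bar\Delta=K^{-1}\sum_k\Delta_k$. Then $dR_k^*/dR\propto e^{\Delta_k}$ and $dR^\circ/dR\propto e^{\bar\Delta}$, and these exponents are uniformly bounded. For bounded $\Delta$,
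$$
e^\Delta/R(e^\Delta)=1+\Delta-R(\Delta)+O\{\Delta^2+R(\Delta^2)\}.
$$
By (4) and (7), each of $R(\Delta_k^2)$, $K^{-1}\sum_kR(\Delta_k^2)$ and $R(\bar\Delta^2)$ is $O_p(1/(mn))$. This proves the claim for $R_k^*$. It also gives
$$
K^{-1}\sum_k\|R_k^*-R\|=O_p((mn)^{-1/2}) \tag{8}
$$
and, for $Q=R^*$ or $R^\circ$,
$$
\big\|Q-R-\{\bar\Delta-R(\bar\Delta)\}R\big\|=O_p(1/(mn))=o_p(\beta_n). \tag{9}
$$

To evaluate $\bar\Delta$, write $\log(1+v)$ as $v-v^2/2$ plus a remainder. The derivative of the remainder is at most $2v^2$ in absolute value on $|v|\le1/2$. We treat the three parts in turn.

*Linear part.* In $K^{-1}\sum_k[V_k]_0^\theta-[V_o]_0^\theta$ the Hájek projections cancel exactly, as they do for distributed U-statistics in Chen and Peng (2021). The block remainders are independent and centered. The $L^2$ norm of this part is therefore at most $C|\theta|/(m\sqrt K)$.

*Quadratic part.* Write $[V_S^2]_0^\theta=[V_S]_0^\theta\{V_S(\theta)+V_S(0)\}$. Its $L^2$ norm is at most $C|\theta|/|S|$. The projection of $V_S(\theta)$ has variance $\zeta(\theta)/|S|$, so orthogonality gives
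$$
E[V_S^2]_0^\theta=[\zeta]_0^\theta/|S|+O(|\theta|/|S|^2).
$$
By independence of the blocks, $K^{-1}\sum_k[V_k^2]_0^\theta-[V_o^2]_0^\theta$ differs from $[\zeta]_0^\theta/m$ by at most $C|\theta|\{1/(m\sqrt K)+m^{-2}\}$ in $L^2$.

*Remainder.* On $\Omega$, the term for $S$ is bounded by $2|[V_S]_0^\theta|\{V_S(\theta)^2+V_S(0)^2\}$. Its expectation is $O(|\theta|m^{-3/2})$.

Combining the three parts and applying (7), with $\beta_n=1/(m\sqrt n)$, we get
$$
R\Big(\Big|\bar\Delta+\frac\alpha{2m}\{\zeta-\zeta(0)\}\Big|\Big)=O_p\{\beta_n(K^{-1/2}+m^{-1/2})\}.
$$
By (C1), $\zeta$ is Lipschitz on $B$. Hence (7) and (9) give $\|Q-R\|=O_p(\beta_n)$.

Now suppose that $K\to\infty$ and $\zeta$ is differentiable at $0$. By (6), the normal approximation to $R$ in Lemma 2(c) remains valid after multiplication by $1+|x|$, where $x=\sqrt n\,\theta$. Thus $(Q-R)/\beta_n$ is within $o_p(1)$ in total variation of
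$$
-\frac\alpha2\,\nabla\zeta(0)^\top(x-Z)\,\phi(x-Z)\,dx,
$$
where $\phi$ is the standard normal density. The positive part of this measure has mass $\alpha|\nabla\zeta(0)|/(2\sqrt{2\pi})$, which proves (3). By symmetry, we also have in this case
$$
Q(A_0)-R(A_0)=o_p(\beta_n). \tag{10}
$$
∎

**Proof of Proposition 4.**

*Step 1: upper bounds for $\tilde R_k$ and $\tilde R$.* Fix $A$ and put
$$
\lambda_k=K^{p/2}\xi_k/T,\qquad\rho=\kappa/T,\qquad M_k=\frac1T\sum_tW_k(\theta_{k,t}),
$$
$$
N_k=\frac1T\sum_tW_k(\theta_{k,t})\{1_A(\theta_{k,t})-R_k^*(A)\}.
$$
The error $e_k=\tilde R_k(A)-R_k^*(A)=N_k/M_k$ satisfies
$$
|e_k|\le1,\qquad e_k=N_k+(1-M_k)e_k. \tag{11}
$$
By (D1) and Proposition 1, $N_k$ and $M_k-1$ are centered with variances at most $\tau\Gamma\lambda_k$. As in Agapiou et al. (2017), identity (11) and the Cauchy–Schwarz inequality give
$$
E^*e_k^2\le4\tau\Gamma\lambda_k,\qquad|E^*e_k|\le2\tau\Gamma\lambda_k .
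$$
Lemma 1(b) gives $K^{-1}\sum_k\lambda_k=O_p(\rho)$. Since the workers are independent, $\bar e=K^{-1}\sum_ke_k$ satisfies
$$
\sup_A\operatorname{Var}^*(\bar e)=O_p(\rho/K),\qquad\sup_A|E^*\bar e|=O_p(\rho). \tag{12}
$$
Together with Proposition 3, these bounds prove (a) for $\tilde R_k$ and $\tilde R$.

*Step 2: upper bound for $\check R$.* Let $x^\dagger=\sqrt m\,\theta^\dagger=O_p(1)$. By Lemma 2, uniformly in $k$,
$$
a_k:=(2\pi/m)^{p/2}r_k(\theta^\dagger)=\{1+o_p(1)\}e^{-|Z_k-x^\dagger|^2/2}.
$$
Since $-|z-x|^2+|z|^2/2\le|x|^2$, we have $\max_ka_k^2\xi_k=O_p(1)$. Jensen's inequality and $K^{-1}\sum_k|Z_k|^2=O_p(1)$ give $K/\sum_ka_k=O_p(1)$.

For $|g|\le1$, define
$$
\Lambda(g)=\frac1{T\sum_ka_k}\sum_{k,t}a_k\frac{r^\circ(\theta_{k,t})}{r_k(\theta_{k,t})}g(\theta_{k,t}).
$$
Since $r^\circ>0$ implies $r_k>0$, we have $E^*\Lambda(g)=R^\circ(g)$. On $B$, Lemma 2 gives $r^\circ/r_k\le CW_k$. Hence
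$$
\operatorname{Var}^*\Lambda(g1_B)\le\frac{C\Gamma K^{p/2}\sum_ka_k^2\xi_k}{T(\sum_ka_k)^2}=O_p(K^{p/2-1}/T).
$$
Also $E^*\Lambda(1_{B^c})=R^\circ(B^c)=O(e^{-cn})$. Because $\check R(A)=\Lambda(1_A)/\Lambda(1)$, the analogue of (11) gives
$$
|\check R(A)-R^\circ(A)|\le|\Lambda(1_A-R^\circ(A))|+|\Lambda(1)-1|.
$$
The conditional expectation of the right side is $O_p(s_n+e^{-cn})$, uniformly in $A$. With Proposition 3, this proves (a).

*Step 3: necessity of the Monte Carlo condition.* We prove the following statement, which implies (b).

> $(\ast)$ Suppose that the estimator is $\epsilon_n$-accurate, with $\epsilon_n\le n^{-1/2}$, and that its limit $Q$ satisfies $Q(A_0)-R(A_0)=o_p(\epsilon_n)$. Then $s_n=o(\epsilon_n)$.

For $\tilde R_k$ and $\check R$, this is Proposition 2. For $\tilde R$, suppose that $s_n\ge c\epsilon_n$ along a subsequence. Proposition 2 excludes bounded $K$ and gives $T\gg mK^{p/2}$. We may therefore assume that $K\to\infty$ and $T\ge mK^{p/2}$. Take $A=A_0$.

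With independent draws, $N_k$ and $M_k-1$ are sums of independent centered terms bounded by $\Gamma\lambda_k$. Their conditional $L^4$ norms are $O_p(\lambda_k^{1/2})$, uniformly over those $k$ with $\lambda_k\le1$. By (11), the same holds for $e_k$. Iterating (11) gives
$$
e_k=N_k+(1-M_k)N_k+(1-M_k)^2e_k ,
$$
and $E^*\{(1-M_k)N_k\}=-R_k(W_k^2\varphi_k)/T$. By (5), uniformly over these $k$,
$$
E^*e_k=-\lambda_k\{\chi_1+o_p(1)+O_p(\lambda_k^{1/2})\},\qquad E^*(e_k-N_k)^2=O_p(\lambda_k^2). \tag{13}
$$

Let $\mathcal K=\{k:\xi_k\le K^{\gamma/2}\}$. On this set $\lambda_k\le K^{-\gamma/2}$. By (5) and Lemma 1(c), with probability tending to one,
$$
\sigma^2:=\operatorname{Var}^*\sum_{k\in\mathcal K}N_k=\{\chi_2+o_p(1)\}\sum_{k\in\mathcal K}\lambda_k\ge cK\rho .
$$
Each single-draw summand is bounded by $\Gamma\max_{\mathcal K}\lambda_k=o_p(\sigma)$. The fourth moment of the sum is therefore at most $4\sigma^4$ with probability tending to one. Hölder's inequality then gives
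$$
E^*\Big|K^{-1}\sum_{k\in\mathcal K}N_k\Big|\ge c\sqrt{\rho/K}. \tag{14}
$$
After passing to a further subsequence, one of two cases holds.

*Case 1: $K\rho$ is bounded.* Here $s_n\asymp\sqrt{\rho/K}$. Removing independent centered terms cannot increase an $L^1$ norm, so (13) and (14) give
$$
2E^*|\bar e|\ge E^*|\bar e-E^*\bar e|\ge E^*\Big|K^{-1}\sum_{k\in\mathcal K}(e_k-E^*e_k)\Big|\ge cs_n-o_p(s_n).
$$
By (12), $E^*\bar e^2=O_p(s_n^2)$. The Paley–Zygmund inequality gives $P^*(|\bar e|>c's_n)\ge c'$, for some $c'>0$, on a data event of probability at least $1/2$. This contradicts the hypotheses of $(\ast)$.

*Case 2: $K\rho\to\infty$.* Here $s_n\sim\rho$. The cutoff $z=TK^{-p/2}(\log K)^{-1/2}$ satisfies the conditions of Lemma 1(c). By Lemma 1(a), the fraction of blocks with $\xi_k>z$ is $O_p(\rho/\sqrt{\log K})$. Since $|e_k|\le1$, these blocks contribute $o_p(\rho)$ to $E^*\bar e$.

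All other blocks have $\lambda_k\le(\log K)^{-1/2}$. Thus (13) and Lemma 1(c) give $E^*\bar e\le-c\rho$ with probability tending to one. By (12), $\operatorname{Var}^*(\bar e)=o_p(\rho^2)$, which is again a contradiction. This proves $(\ast)$.

*Step 4: part (c).* Suppose that the estimator is $\epsilon_n$-accurate and $\beta_n\ge c\epsilon_n$ along a subsequence. It is then $\beta_n$-accurate along that subsequence. By (10), $(\ast)$ applies with $\beta_n$ in place of $\epsilon_n$, and gives $s_n=o(\beta_n)$.

The upper bounds of Steps 1 and 2 now force $\|Q-R\|=o_p(\beta_n)$, contradicting (3). Hence $\beta_n=o(\epsilon_n)$, and (b) finishes the proof. ∎

**Proof of Proposition 5.** We may assume that $T\ge mK^{p/2}$. This follows from $s_n=o(\epsilon_n)$ in the sufficiency part, and from Proposition 2 in the necessity parts.

Let $d=\log_2K$. The letters $u,v,w$ denote nodes, $u^+$ is the parent of $u$, and $|u|$ is its number of observations. Node $u$ holds $T|u|/m$ points, with empirical distribution $\mu_u$.

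*Step 1: the limit of the algorithm.* Set $\eta_k=R_k$ at the leaves, and define recursively
$$
F_u=\frac{e^{L_{u^+\setminus u}}}{\eta_u(e^{L_{u^+\setminus u}})},\qquad
\eta_w=\frac12\sum_{u^+=w}F_u\eta_u,\qquad
F_{v,w}=\prod_{v\subseteq u\subsetneq w}F_u .
$$
By induction, $\eta_v$ has density proportional to $e^{L_v}\bar j_v$, where $\bar j_v$ is a convex combination of the $j_k$ with $k\subseteq v$. Hence $F_u=e^{L_{u^+\setminus u}}c_u(\bar j_u)/c_{u^+}(\bar j_u)$.

By Lemma 2(d), the normalizing constants in $F_{v,w}$ telescope up to a factor $1+O(dm^{-3/4})$. Using also Lemma 2(c), we get for $v\subsetneq w$
$$
\eta_v(F_{v,w})=1+O(m^{-2/3}),\qquad
\eta_v(F_{v,w}^2)\le2\sup F_{v,w}\le C(|w|/|v|)^{p/2}\xi_{v,w}, \tag{15}
$$
where $\xi_{v,w}=\exp\{(|Z_v|^2+|Z_{w\setminus v}|^2-|Z_w|^2)/2\}$.

With $s=|v|/|w|$, this exponent equals $\frac12|\sqrt{1-s}\,Z_v-\sqrt s\,Z_{w\setminus v}|^2$. The vector inside is a standardized score, so Lemma 1 applies to $\xi_{v,w}$.

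At the root, $\eta_o=K^{-1}\sum_k\omega_kR_k^*$, where the numbers $\omega_k=R_k(F_{k,o})=1+O(m^{-2/3})$ have average one. By (8),
$$
\|\eta_o-R^*\|\le K^{-1}\sum_k|\omega_k-1|\,\|R_k^*-R\|=o_p(\beta_n).
$$
So Proposition 3 and (10) also hold for $Q=\eta_o$.

*Step 2: an exact error decomposition.* We decompose the error into local sampling errors, in the manner of Del Moral (2004). Let $M_u=\mu_u(F_u)$. For an internal node put
$$
\bar\mu_w=\frac12\sum_{u^+=w}F_u\mu_u/M_u,
$$
and at the leaves put $\bar\mu_k=R_k$. Write $\nu_v=\mu_v-\bar\mu_v$. Direct substitution gives
$$
(\mu_w-\eta_w)(g)=\nu_w(g)+\frac12\sum_{u^+=w}M_u^{-1}(\mu_u-\eta_u)\big(F_u\{g-\eta_u(F_ug)\}\big). \tag{16}
$$

Fix a node $u$ and a bounded function $g$, which may depend on the data. Put $g_u=g$. For $v\subsetneq u$, define
$$
\psi_v=\eta_v(F_vg_{v^+}),\qquad g_v=F_v(g_{v^+}-\psi_v).
$$
Then
$$
g_v=F_{v,u}\,g-\sum_{v\subseteq w\subsetneq u}\psi_wF_{v,w^+},\qquad
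\max_{v\subsetneq u}|\psi_v|\le4\max_{v\subsetneq u}|\eta_v(F_{v,u}g)|. \tag{17}
$$
The identity follows by iteration. For the inequality, integrate the identity against $\eta_v$, using $\eta_v(g_v)=0$ and (15). This gives
$$
\sum_{v\subseteq w\subsetneq u}\psi_w=\eta_v(F_{v,u}g)+O(dm^{-2/3})\max_w|\psi_w|.
$$
Subtracting the corresponding sum for $v^+$ and maximizing over $v$ proves the inequality for large $n$.

*Step 3: linearization.* Put $\varepsilon=(\log m)^{-2}$ and
$$
\mathcal H_v=\Big\{\sum_{w\subsetneq v}(M_w^{-1}-1)^2\le\varepsilon^2\Big\}.
$$
This event is determined before the sampling at $v$, and it implies $\mathcal H_w$ for all $w\subseteq v$. On it, each factor $M_w^{-1}$ below $v$ is at most $1+\varepsilon$. Induction from the leaves therefore gives, for $\varphi\ge0$,
$$
E^*\{1_{\mathcal H_v}\mu_v(\varphi)\}=E^*\{1_{\mathcal H_v}\bar\mu_v(\varphi)\}\le(1+\varepsilon)^d\eta_v(\varphi)\le2\eta_v(\varphi). \tag{18}
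$$

For $v\subseteq u$, define
$$
X_v=|v|(\mu_v-\eta_v)(g_v),\qquad
\hat X_v=\sum_{w\subseteq v}|w|1_{\mathcal H_w}\nu_w(g_w).
$$
When the nodes are ordered from the leaves upwards, the terms of $\hat X_v$ are martingale differences. At an internal node, the conditional variance of $\nu_w(g_w)$ is at most $m\bar\mu_w(g_w^2)/(T|w|)$. Using (18) there and (D1) at the leaves, we obtain
$$
E^*\hat X_u^2\le\frac{Cm}T\sum_{v\subseteq u}|v|\,\eta_v(g_v^2),\qquad
\sum_{v\subseteq u}E^*\hat X_v^2\le(d+1)E^*\hat X_u^2. \tag{19}
$$
The second bound holds because each martingale difference appears in at most $d+1$ of the sums.

On $\mathcal H_u$, iteration of (16) gives
$$
X_v-\hat X_v=\sum_{w\subsetneq v}(M_w^{-1}-1)X_w .
$$
By the Cauchy–Schwarz inequality, $(X_v-\hat X_v)^2\le\varepsilon^2\sum_{w\subsetneq v}X_w^2$. Summing over $v\subseteq u$ yields
$$
\sum_vX_v^2\le2\sum_v\hat X_v^2+2\varepsilon^2d\sum_vX_v^2 .
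$$
Since $\varepsilon^2d\to0$, we have $\sum_vX_v^2\le4\sum_v\hat X_v^2$ on $\mathcal H_u$. Consequently, uniformly in $u$ and $g$,
$$
E^*\{1_{\mathcal H_u}(X_u-\hat X_u)^2\}\le4\varepsilon^2(d+1)E^*\hat X_u^2=o(1)\,E^*\hat X_u^2. \tag{20}
$$

*Step 4: the event $\mathcal H_o$ has probability tending to one.* For $u\ne o$, take $g=F_u$, so that $X_u=|u|(M_u-1)$. By (15) and (17), $g_v$ is a linear combination with bounded coefficients of the functions $F_{v,w}$, $v\subsetneq w\subseteq u^+$. There are at most $d$ of them. Equations (15), (19) and (20) give
$$
\sum_{u\ne o}E^*\{1_{\mathcal H_u}(M_u-1)^2\}
\le\frac{Cd}T\sum_{u\ne o}\ \sum_{v\subseteq u}\ \sum_{v\subsetneq w\subseteq u^+}(|u|/|v|)^{p/2-2}\xi_{v,w}.
$$
The sum has at most $2Kd^2$ terms. By Lemma 1(b), the right side is
$$
O_p\{d^{3+p/2}\max(K,K^{p/2-1})/T\}.
$$
For $p\ge2$, the ratio $\max(K,K^{p/2-1})/T$ is at most $1/m$. For $p=1$, it is at most $K^{3/2}/n\le n^{-3\gamma/2}$. In both cases the bound is $o_p(\varepsilon^2)$.

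Thus, with $P^*$-probability $1-o_p(1)$,
$$
\sum_{u\ne o}1_{\mathcal H_u}(M_u-1)^2\le\varepsilon^2/4 .
$$
On this event, suppose that $\mathcal H_u$ holds for every $u\subsetneq w$. Then all these $M_u$ exceed $1/2$, so $\sum_{u\subsetneq w}(M_u^{-1}-1)^2\le\varepsilon^2$ and $\mathcal H_w$ holds. Induction from the leaves gives $P^*(\mathcal H_o^c)=o_p(1)$.

*Step 5: the error at the root.* Take $u=o$ and $g=1_A-\eta_o(A)$, so that $X_o/n=\tilde R^{\mathrm G}(A)-\eta_o(A)$.

Both $\eta_o$ and the normalization of $F_{v,o}\eta_v$ are mixtures of the $R_k^*$. By Lemma 2(c), they are within $O(m^{-1/4})$ of each other. Hence (17) gives $\max_v|\psi_v|=O(m^{-1/4})$, uniformly in $A$.

Summing by depth,
$$
\frac m{Tn^2}\sum_v|v|(n/|v|)^{p/2}=\frac1{KT}\sum_{i=0}^d2^{ip/2}\le\frac{CK^{p/2}}{KT}.
$$
Insert (17) into (19), and apply (15) and Lemma 1(b). The terms $F_{v,o}g$ contribute $O_p(s_n^2)$ to the bound on $E^*(\hat X_o/n)^2$. The terms containing $\psi_w$ contribute $O_p(d^2m^{-1/2}s_n^2)=o_p(s_n^2)$. With (20), this gives
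$$
\sup_AE^*(\hat X_o/n)^2=O_p(s_n^2),\qquad
\sup_AE^*\{1_{\mathcal H_o}(X_o-\hat X_o)^2/n^2\}=o_p(s_n^2). \tag{21}
$$
Steps 1 and 4 and (21) prove (a).

*Step 6: necessity.* It suffices to establish $(\ast)$ with $Q=\eta_o$. Parts (b) and (c) then follow as in the proof of Proposition 4. Bounded $K$ is covered by Proposition 2, so let $K\to\infty$ and take $A=A_0$.

Given the initial draws, the conditional mean of $\hat X_o/n$ is $K^{-1}\sum_k\nu_k(g_k)$. We have $F_{k,o}=\omega_kW_k$, with $\omega_k=1+O(m^{-2/3})$, and $|\eta_o(A_0)-R_k^*(A_0)|=O(m^{-1/4})$. By the variance bounds of Step 5, this conditional mean differs from $K^{-1}\sum_kN_k$ by $o_p(s_n)$ in $L^2(P^*)$.

Here $s_n=\sqrt{\rho/K}$. Jensen's inequality, independence of the workers and (14) therefore give
$$
E^*|\hat X_o/n|\ge cs_n-o_p(s_n).
$$
Apply the Paley–Zygmund inequality with the first bound in (21). Then use the second bound and Step 4 to pass from $\hat X_o$ to $X_o$. For some $c'>0$,
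$$
P^*\{|\tilde R^{\mathrm G}(A_0)-\eta_o(A_0)|>c's_n\}\ge c'
$$
on a data event of probability at least $1/2$. Under the hypotheses of $(\ast)$, this forces $s_n=o(\epsilon_n)$. ∎
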